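# Submatrix localization at and below the message passing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K\times K$ principal submatrix with mean $\mu$ is hidden in $n\times n$ symmetric Gaussian noise. For $\sqrt n\le K=o(n)$, message passing is known to locate it when $\lambda=\mu^2K^2/n$ is a constant larger than $1/e$. Hajek, Wu and Xu asked whether any polynomial-time algorithm succeeds for $\lambda\le 1/e$. We give one that achieves weak recovery whenever
$$\lambda\ \ge\ 1/e-c\,(n/K^2)^{2/3}+(K/n)^{1-\varepsilon},$$
where $c>0$ is an absolute constant and $\varepsilon>0$ is arbitrary. In particular, for $K\le n^{5/7-\varepsilon}$ the submatrix is recovered exactly at $\lambda=1/e$ and in a window below it. The algorithm lets message passing stall and then restarts it from the temporal autocorrelation of the linearized messages. We also show that polynomials of bounded treewidth, whatever their degree, cannot improve the order of this window.

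## 1 Introduction

In the *submatrix localization* problem one observes
$$W=\mu\,\xi\xi^\top+Z,\tag{1}$$
where $\mu>0$, $\xi$ is the indicator vector of an unknown set $C^*\subset[n]$ of size $K$, and $Z$ is symmetric with independent standard normal entries on and above the diagonal. The parameters $K$ and $\mu$ are known. An estimator $\hat C$ achieves

- *exact recovery* if $\mathbb P\{\hat C\ne C^*\}\to0$;
- *weak recovery* if $|\hat C\triangle C^*|/K\to0$ in probability.

We work in the regime $\Omega(\sqrt n)\le K\le o(n)$ and write
$$\lambda=\frac{\mu^2K^2}{n},\qquad \rho=\frac Kn,\qquad \Delta=\min\Big\{1,\Big(\frac n{K^2}\Big)^{2/3}\Big\}.$$

Extending work of Deshpande and Montanari [5], Hajek, Wu and Xu [9] proved that message passing achieves weak recovery for every fixed $\lambda>1/e$. They left polynomial-time recovery for $\lambda\le1/e$ open. Sohn and Wein [18] later showed that low-degree polynomials fail for every fixed $\lambda<1/e$. Neither result covers $\lambda=1/e$ or $\lambda\to1/e$. There, to our knowledge, the best guarantees come from algorithms with running time $\exp(K^2\,\mathrm{polylog}(n)/n)$ [6, 10].

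We show that polynomial time suffices for weak recovery as soon as
$$\lambda\ \ge\ \frac1e-c_*\Delta+\rho^{1-\varepsilon},\tag{2}$$
where $c_*>0$ is an absolute constant. The right side is less than $1/e$ for $K\le n^{5/7-\varepsilon}$, so in that range the question of [9] has a positive answer.

**Notation.** The symbol $\circ$ is the entrywise product. Powers and scalar functions of vectors also act entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm, $P_U$ for the projection onto a subspace $U$, $\zeta$ for a standard normal variable and $Q$ for its tail function. A GOE matrix is symmetric with independent centered normal entries, of variance $1$ off the diagonal and $2$ on it. The unit vector $\mathrm{top}(y)$ is the normalized indicator of the $K$ largest entries of $|y|$. The *overlap* of $v\neq0$ is $\mu|\langle\xi,v\rangle|/\|v\|$. "With high probability" (w.h.p.) means with probability tending to one.

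### 1.1 Algorithms and main results

The algorithms use three absolute constants, fixed in Section 3: a small $\delta$, a large $A$, and $c_0$, which is small in terms of both. Put $c_*=c_0/e$. The distance to criticality is measured by a small parameter $h$, chosen as follows.

- **Case I:** $\Delta\ge\rho^{1-\varepsilon/2}$. Set $h^2=c_0\Delta$ and $\lambda_0=(1-2h^2)^2/e$.
- **Case II:** $\Delta<\rho^{1-\varepsilon/2}$. Set $h^2=\rho^{1-\varepsilon}/6$ and $\lambda_0=(1+h^2)^2/e$.

Condition (2) gives $e\lambda\ge1-h^2$ in Case I and $e\lambda\ge1+6h^2$ in Case II. In both cases $\lambda\ge(1+3h^2)\lambda_0$ for large $n$.

We begin with Gaussian cloning (see [4]). Add noise to the diagonal so that the noise matrix is GOE. Add further GOE noise and rescale, so that $\lambda$ becomes $(1+3h^2)\lambda_0$. Then mix the result with three independent GOE matrices by an orthogonal $4\times4$ matrix whose first column is proportional to $(1,h,h,h)$. This produces
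$$X=\mu\xi\xi^\top+Z_0,\qquad X_j=h\mu\,\xi\xi^\top+Z_j\quad(j=1,2,3),$$
with independent GOE matrices $Z_j$. Here, in the algorithms and in Sections 2–3, $\mu$ and $\lambda$ denote the lowered values, so that $\lambda=\lambda_0\in[1/3,1]$.

The matrix $X$ is accessed through orthonormal *queries* $q_1,q_2,\dots$. Let $V_k$ be the span of the first $k$ queries, $P_k$ the projection onto $V_k$, and $\Pi_k=I-P_k$. The *response* to $q_k$ is
$$z_k=\Pi_kXq_k+P_kg_k',$$
where $g'_1,g_2',\dots$ are independent standard normal vectors drawn by the algorithm. For $v$ in the span of the queries made so far, let $Y(v)=\sum_s\langle v,q_s\rangle z_s$. A *branch* is a copy of the current history on which further queries are made, leaving the original unchanged.

The message passing rule is a truncated exponential. With $\tau=10\sqrt{\log(1/h)}$ and $B=2e^\tau$, let
$$f(y)=e^y\ \ (y\le\tau),\qquad f(y)=2e^\tau-e^{2\tau-y}\ \ (y>\tau).$$
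Then $f$ is increasing and $0<f(y)\le e^y$. Both $f$ and $f'$ are bounded by $B$ and $B$-Lipschitz.

**Algorithm 1 (Message passing).** Let $m_1=\mathbf 1/\sqrt n$ and $T=\lceil40/h\rceil$. For $t=1,\dots,T$:

1. Query $q_t\propto\Pi_{t-1}m_t$, or any unit vector orthogonal to $V_{t-1}$ if this is zero. Set $y_t=Y(m_t)$ and $m_{t+1}=f(y_t)/\|f(y_t)\|$.
2. On a branch, extend the queries to a basis of $U_t=V_t+f'(y_t)\circ V_t$. Let $v$ be the top unit eigenvector of $X_1$ restricted to $U_t$. Declare $v$ and $\mathrm{top}(Y(v))$ *candidates*.
3. In Case I, run Algorithm 2 on another branch with $\ell=m_t$.

Let $\hat v$ maximize $v^\top X_2v$ over all candidates. Return the set $\hat C$ of the $K$ largest entries of $|X_3\hat v|$.

The two subroutines use the linearized iteration with weights $\ell$:
$$q_{k+1}=\Pi_kDz_k/N_k,\qquad N_k=\|\Pi_kDz_k\|,\qquad D=\mathrm{diag}(\ell).\tag{3}$$
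Each subroutine numbers its queries from $1$, and its $V_k$ includes the inherited queries.

**Algorithm 2 (Autocorrelation).** Let $M=\lfloor\delta h^2n\rfloor$. Take any unit vector $q_1\perp V_0$ and run (3) for $M$ steps. Starting from $s_1=u_0=u_1=0$, compute
$$s_{k+1}=(1-h)s_k+z_k,\qquad u_{k+1}=u_k+D(z_k\circ s_k).$$
The *probes* at time $k\in\{0,\dots,M\}$ are the nonzero vectors among
$$q_{k+1},\qquad \Pi_ke_i\ \ (i\in[n]),\qquad \Pi_kD^j\Pi_ku_k\ \ (j=0,1,2).$$
Run Algorithm 3 on each normalized probe, branching after query $k$.

**Algorithm 3 (Amplification).** Given $v$, draw a uniform unit vector $w$ orthogonal to $V_0$ and $v$. For each sign and each integer $0\le j\le\log_2n$, start a branch with $q_1=\pm2^{-j}v+\sqrt{1-4^{-j}}\,w$.

1. Run (3) with weights $\ell$ for $k\le J=\lceil1/h\rceil$.
2. Set $y=J^{-1/2}\sum_{k\le J}z_k$, $\tilde\ell=\ell\circ(\mathbf 1+\sqrt h\sin y)$ and $\ell'=\tilde\ell/\|\tilde\ell\|$.
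3. Run (3) with weights $\ell'$ for $J<k\le h^{-1}\log n$, declaring each $\mathrm{top}(z_k)$ a candidate.

Here is the idea. In Case I the overlap of $m_t$ stalls at $1-\Theta(h)$. With the stalled iterate as weights, the signed overlap of $q_k$ in (3) behaves like an autoregressive process with memory $1/h$ and variance of order $1/(hK)$. The responses at indices in $C^*$ therefore share a slowly varying mean, while the others look like white noise.

The vector $u_M$ measures this difference. It supplies a new direction with overlap of order $\sqrt M/(h^{3/2}K)\asymp\mu/\sqrt h$. A new direction with overlap $Ah$ is enough to make the iteration unstable, so we can afford $h\asymp\mu^{2/3}$. The other probes, like step 2 of Algorithm 1, handle error terms: if an error term is large, the corresponding vector is itself informative.

**Theorem 1.** *There is an absolute constant $c_*>0$ with the following property. Fix $\varepsilon\in(0,1)$, and suppose that the parameters of model (1) satisfy $\Omega(\sqrt n)\le K\le o(n)$ and (2). Then Algorithm 1 achieves weak recovery, uniformly in $C^*$, using $O(n^4\log^2n)$ real arithmetic operations. If in addition $K\le n/(\log n)^{3/\varepsilon}$, it achieves exact recovery.*

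If $K\le n^{5/7-\varepsilon}$, then $\rho^{1-\varepsilon}=o(\Delta)$. This gives the following.

**Corollary 1.** *If $\sqrt n\le K\le n^{5/7-\varepsilon}$, then exact recovery is possible in polynomial time for all $\lambda\ge 1/e-\frac{c_*}2(n/K^2)^{2/3}$, and in particular for $\lambda=1/e$.*

### 1.2 Comparison with the message passing limit

Condition (2) contains every fixed $\lambda>1/e$, although for those values the algorithm of [9] is faster. The information-theoretic threshold $(4+o(1))\rho\log(1/\rho)$ for weak recovery [8] remains far below (2).

For $K=\Theta(\sqrt n)$, constant factors can be gained by guessing a few members of $C^*$, as in Alon, Krivelevich and Sudakov [1]. Kunisky and Mao [11] give improved algorithms for cliques of this size. The main content of Theorem 1 is therefore the range $K\gg\sqrt n$, where $\mu\to0$.

Two heuristic calculations, not used below, explain the terms in (2). First, guessing $s$ members of $C^*$ moves the state evolution threshold by order $s\mu^2$. For bounded $s$ this is much less than our gain $\Delta\asymp\mu^{4/3}$, which is in the spirit of a loop correction to belief propagation [15]. Second, the Bayes-optimal state evolution at density $\rho$ has its threshold at $e\lambda\approx1+(e^2-1)\rho$. This suggests that a positive term of order $\rho$ is unavoidable. The quantities $\Delta$ and $\rho$ balance at $K=n^{5/7}$.

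### 1.3 Computational barriers

Theorem 1 does not reach any fixed $\lambda<1/e$ when $K\gg\sqrt n$. The low-degree bounds of Schramm and Wein [16] and of Sohn and Wein [18] suggest that no polynomial-time algorithm does; see also [14]. For a prior that does not change with $n$, Fu, Jones, Sohn and Wein [7] prove low-degree optimality of approximate message passing, and they leave the true complexity at its critical points undecided.

The next result applies on the scale of our window. A monomial in the entries of $W$ corresponds to a multigraph on $[n]$. We say that a polynomial has *treewidth at most $d$* if all its monomials do.

**Theorem 2.** *In model (1), let the $\xi_i$ instead be independent $\mathrm{Bernoulli}(\rho)$ variables. For every $d$ there is $C_d$ such that, if*
$$\lambda\le1/e-C_d\,(n/K^2)^{2/3}-\rho,$$
*then every polynomial $F$ of treewidth at most $d$, of any degree, satisfies $\mathbb E(F(W)-\xi_1)^2\ge\rho-11\rho^2$.*

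The constant estimator has error $\rho-\rho^2$. Hence, in the range of Corollary 1, these polynomials are asymptotically useless once the window is widened by a constant factor. This is only evidence that the exponent $2/3$ is optimal. It concerns a restricted class of estimators, and we do not claim that Algorithm 1 belongs to it.

## 2 State evolution near the critical point

Throughout, $\xi$ is fixed and $n$ is large. The letters $C,c$ denote positive absolute constants that do not depend on $\delta$, $A$ or $c_0$. The symbols $O$ and $o$ may depend on all fixed quantities.

Put $\Lambda=\log(1/\rho)$, and write $\tilde O(x)$ for $O((B\Lambda)^Cx)$. In both cases $\rho=O(\rho^{\varepsilon/2}h^2)$, $n/K^2=O(h^3)$ and $B\Lambda=\rho^{-o(1)}$. Since $1/K=\rho\, n/K^2$, we obtain
$$\mu^{-2}\le3K\rho,\qquad \mu^2=O(h^3),\qquad \tilde O(\rho)=o(h^2),\qquad \tilde O(1/K)=o(h^5).\tag{4}$$
Also $B^ph^q\to0$ as $h\to0$, for fixed $p,q>0$. Such quantities can therefore be made as small as needed by decreasing $c_0$.

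The first lemma is the Gaussian conditioning argument of [2, 3], in a form close to [13, 17]. Let $\mathcal F_k$ be generated by $z_1,\dots,z_k$ and by all randomness other than $Z_0$ and the $g'_j$. Define
$$\beta_k=\mu\langle\xi,q_k\rangle,\qquad x_k=\Pi_k\xi,\qquad\text{so that}\qquad x_{k+1}=x_k-\mu^{-1}\beta_{k+1}q_{k+1}.$$

**Lemma 1.** *If each $q_k$ is $\mathcal F_{k-1}$-measurable, then $z_k=\beta_kx_k+g_k$, where $g_k\sim\mathcal N(0,I_n)$ is independent of $\mathcal F_{k-1}$.*

*Proof.* We have $g_k=\Pi_kZ_0q_k+P_kg'_k$. Suppose inductively that, given $\mathcal F_{k-1}$, the restriction of $Z_0$ to $V_{k-1}^\perp$ is GOE. By orthogonal invariance, $\Pi_kZ_0q_k$ is then standard normal on $V_k^\perp$. It is independent of the restriction of $Z_0$ to $V_k^\perp$, which is again GOE. The term $P_kg_k'$ supplies the remaining directions. ∎

The lemma applies to any path that enters a branch at a stopping time. The stopping time and the choice of branch may depend on $\xi$.

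For a unit vector $v\in V_t$ with coordinates $a_s=\langle v,q_s\rangle$, and $G=[g_1,g_2,\dots]$, Lemma 1 gives
$$Y(v)=\mu\langle\xi,v\rangle\xi+Ga-r,\qquad r=\sum_{s\le t}a_s\beta_sP_s\xi\in V_t,\qquad\|r\|\le\mu\|P_t\xi\|^2.\tag{5}$$
The last bound follows from Cauchy–Schwarz and $\sum_{s\le t}\beta_s^2=\mu^2\|P_t\xi\|^2$.

Let $\mu_t=\mu\langle\xi,m_t\rangle$ and $L_t=\mu\|P_{U_t}\xi\|$, so that $0\le\mu_t\le L_t$. Call a nonnegative unit vector $\ell$ *regular* if
$$\|\ell\|_\infty\le B/\sqrt n,\qquad\textstyle\sum_i\ell_i^3\le100/\sqrt n,\qquad\|\ell\circ\xi\|^2\le100\rho.$$

**Lemma 2.** *W.h.p. the following hold for every $t\le T$ with $L_t\le\Lambda$.*

1. *If $\mu_t\le\tau/2$, then $|\mu_{t+1}-\sqrt{e\lambda}\,e^{\mu_t-1}|\le h^2/4$. Otherwise $\mu_{t+1}\ge e^{\tau/2-2}$.*
2. *If $\mu_t\le1$, then $m_{t+1}$ is regular.*

*Proof.* Symmetrization and the contraction principle [12, Theorem 4.12] give, for Lipschitz $\varphi$ and fixed $I\subset[n]$,
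$$\mathbb E\sup_{a\in S^{T-1},\,|b|\le\Lambda}\Big|\frac1{|I|}\sum_{i\in I}\varphi(b+(Ga)_i)-\mathbb E\varphi(b+\zeta)\Big|\le\frac{4\,\mathrm{Lip}(\varphi)(\Lambda+\sqrt T)}{\sqrt{|I|}}.$$
Take $\varphi\in\{f,f^2,f^3\}$ and $I\in\{C^*,[n]\}$. By Markov's inequality, all these suprema are $\tilde O((hK)^{-1/2})$ w.h.p.

Apply (5) to $y=y_t$, and let $\bar y=y+r=\mu_t\xi+Ga$. Then $\|r\|\le\Lambda^2/\mu=\tilde O(\sqrt{K\rho})$. Since $f'(y)\circ r$ lies in $U_t$, Taylor's formula gives
$$\Big|\sum_{i\in C^*}\big(f(\bar y_i)-f(y_i)\big)\Big|\le|\langle\xi,f'(y)\circ r\rangle|+B\|r\|^2\le\frac\Lambda\mu B\|r\|+B\|r\|^2=\tilde O(K\rho).$$
Moreover, $\|y-Ga\|_1\le\Lambda K+\sqrt n\|r\|=\tilde O(n\rho)$ and $\sum_{i\in C^*}|r_i|=\tilde O(K\sqrt\rho)$. Hence, up to errors $\tilde O(\rho+(hK)^{-1/2})$,
$$\frac1K\sum_{i\in C^*}f(y_i)\approx\mathbb Ef(\mu_t+\zeta),\qquad\frac1n\sum_{i}f(y_i)^p\approx\mathbb Ef(\zeta)^p\quad(p=2,3).$$
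Also $\frac1K\sum_{i\in C^*}f(y_i)^2=\mathbb Ef(\mu_t+\zeta)^2+o(1)$.

The effect of truncation is small. For $0\le b\le\tau/2$,
$$0\le e^{b+1/2}-\mathbb Ef(b+\zeta)\le e^{b+1/2}Q(\tau/2-1)\le h^3,\qquad 0\le e^2-\mathbb Ef(\zeta)^2\le e^2Q(\tau-2)\le h^4.$$
By (4),
$$\mu_{t+1}=\sqrt\lambda\,\frac{\mathbb Ef(\mu_t+\zeta)}{\sqrt{\mathbb Ef(\zeta)^2}}+o(h^2).$$
Part 1 follows, using $e^{\tau/2+1/2}\le 1/h$ and the monotonicity of $f$. Part 2 follows from $\|f(y)\|^2\ge n$, $\mathbb Ee^{3\zeta}<100$ and $\mathbb Ee^{2+2\zeta}<100$. ∎

## 3 Correctness of the algorithms

Call a unit vector $v$ *accurate* if $|\langle\xi,v\rangle|\ge\sqrt K/16$. The main task is to show that some candidate is accurate. We use two simple facts.

**(T)** If $y=b\xi+w$, $b\ne0$, and $\|w_I\|\le|b|\sqrt K/2$ for all $|I|\le2K$, then $\mathrm{top}(y)$ is accurate.

To see this, let $I_1$ be the set of missed indices and $I_2$ the equally large set of false ones. From $\|y_{I_1}\|\le\|y_{I_2}\|$ we get $|b|\sqrt{|I_1|}\le\sqrt2\|w_{I_1\cup I_2}\|$, so $|I_1|\le K/2$.

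**(S)** If $G$ is standard Gaussian with $n$ rows and at most $K$ columns, then w.h.p. every submatrix with at most $2K$ rows has norm at most $C\sqrt{K\Lambda}$.

Indeed, a $p\times q$ standard Gaussian matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$, and $\binom n{2K}\le e^{CK\Lambda}$.

**Lemma 3.** *W.h.p. either step 2 of Algorithm 1 declares an accurate candidate, or we are in Case I and for some $t\le T$*
$$m_t\text{ is regular},\qquad 1-4h\le\mu_t\le1-3h,\qquad\mu\|P_t\xi\|\le\Lambda.\tag{6}$$

*Proof.* Suppose that $L_t>\Lambda$ for some $t\le T$, and follow the branch of step 2 at the first such $t$. The space $U_t$ is independent of $Z_1$ and has dimension at most $2T$. So $Z_1$ restricted to $U_t$ has norm at most $\Lambda\sqrt T$ w.h.p. The signal part of $X_1$ restricted to $U_t$ has norm $hL_t^2/\mu=\Omega(\Lambda^2\sqrt T)$, by (4). Therefore the top eigenvector $v$ has overlap $b\ge L_t/2$.

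If $\|P_{U_t}\xi\|\ge\sqrt K/8$, then $v$ is accurate. Otherwise (5) gives $\|r\|\le L_t\sqrt K/8\le b\sqrt K/4$. Since $b\ge\Lambda/2\gg\sqrt\Lambda$, facts (S) and (T) show that $\mathrm{top}(Y(v))$ is accurate.

Now suppose that $L_t\le\Lambda$ for all $t\le T$, so that Lemma 2 applies throughout. We use the inequality $e^{b-1}-b\ge(b-1)^2/3$ for $b\ge0$.

In Case II, as long as $\mu_t\le\tau/2$,
$$\mu_{t+1}-\mu_t\ge\tfrac19\big((\mu_t-1)^2+h^2\big).$$
Consider the intervals $[0,1-h]$, $[1-h,1+h]$, $[1+h,2]$ and $[2,\tau/2]$. Up to additive constants, the sequence spends at most $9/h$, $18/h$, $10/h$ and $5\tau$ steps in them. (For the first and third, track $1/|\mu_t-1|$.) Hence $\mu_t\ge e^{\tau/2-2}$ for some $t\le T$. As $\tau=\Omega(\sqrt\Lambda)$ in Case II, this contradicts $\mu_t\le\Lambda$.

In Case I, let $u=1-\mu_t$ and $u'=1-\mu_{t+1}$. Initially $u=1-\sqrt\lambda>4h$. While $u>4h$,
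$$3h\le u-u^2/2-h^2/4\le u'\le u-u^2/3+9h^2/4\le u-u^2/6.$$
So $u$ enters $[3h,4h]$ within $2/h$ steps, and the iterate at that time is regular by Lemma 2. ∎

Lemmas 4–6 concern Case I. There $\rho\le n^{-2/7}$, so $\tilde O$ absorbs powers of $\log n$. Also $h^3\le3c_0^{3/2}\mu^2$. Thus, with $\kappa=Ah$ and $\alpha=4Ac_0^{3/4}$,
$$2\kappa/\mu\le\alpha h^{-1/2}.\tag{7}$$
We choose $c_0$ last, so $A\alpha$ is as small as we wish.

We use the following standard bounds (see [19] for the first).

**(G)** Let $g\sim\mathcal N(0,I_n)$. For fixed $\varphi$, $x$ and $H$, each of the following holds with probability at least $1-n^{-3}$:

- $\varphi(g)=\mathbb E\varphi(g)+O(\mathrm{Lip}(\varphi)\log n)$;
- $\|x+Hg\|=(\|x\|^2+\|H\|_F^2)^{1/2}+O(\|H\|\log n)$;
- $g^\top Hg=\operatorname{tr}H+O(\|H\|_F\log n)$.

We apply these to $g_k$ given $\mathcal F_{k-1}$, with a union bound over $k$.

**(M)** Fix $v>0$. W.h.p. a martingale started at $0$ stays within $\pm v\log n$ as long as its predictable quadratic variation is at most $v^2$. This is Doob's inequality for the stopped martingale.

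For the iteration (3), put $\theta_k=\mu\langle x_k,Dx_k\rangle$ and $\nu_k=\mu\langle Dx_k,g_k\rangle$. Lemma 1 gives the exact recursion
$$N_k\beta_{k+1}=\theta_k\beta_k+\nu_k.\tag{8}$$
Given $\mathcal F_{k-1}$, the variable $\nu_k$ is centered normal with standard deviation $\sigma_k=\mu\|Dx_k\|$.

All weights below are predictable nonnegative unit vectors that are entrywise at most twice a regular vector. Consequently, for $\|x\|,\|x'\|\le\sqrt K$,
$$|\mu\langle x,Dx\rangle-\mu\langle x',Dx'\rangle|\le4B\sqrt\rho\;\mu\|x-x'\|.\tag{9}$$
Call step $k$ *tame* if $\dim V_k\le h^2n$, $\|x_k-\xi\|^2\le hK$ and $|\beta_k|\le\Lambda$. This event belongs to $\mathcal F_{k-1}$. Let $\bar N_k^2=\mathbb E[N_k^2\mid\mathcal F_{k-1}]$.

**Lemma 4.** *At a tame step, $\|Dx_k\|\le C\sqrt\rho$ and $\theta_k/\sqrt K\le\sigma_k\le C/\sqrt K$. W.h.p. every tame step satisfies*
$$\nu_k=o(h^2),\qquad N_k-\bar N_k=\tilde O(n^{-1/2}),\qquad|N_k-1|\le h/10.$$
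*W.h.p., whenever steps $j,\dots,k-1$ are tame and the weights do not change,*
$$|\theta_k-\theta_j|\le C\rho\sum_{i=j}^k\beta_i^2+h/50.\tag{10}$$

*Proof.* We have $\|Dx_k\|\le\|D\xi\|+2B\sqrt{h\rho}\le C\sqrt\rho$. The bounds on $\sigma_k$ follow from $\mu^2\rho=\lambda/K$ and $\theta_k\le\sigma_k\|x_k\|$. Next,
$$|\bar N_k^2-1|=\big|\beta_k^2\|\Pi_kDx_k\|^2-\|P_kD\|_F^2\big|\le\tilde O(\rho)+4B^2h^2.$$
The bounds on $\nu_k$ and $N_k$ now follow from (G) and (4).

For (10), write
$$\theta_{k+1}-\theta_k=-2\beta_{k+1}\langle q_{k+1},Dx_k\rangle+\mu^{-1}\beta_{k+1}^2\|D^{1/2}q_{k+1}\|^2.$$
In the first term,
$$N_k\langle q_{k+1},Dx_k\rangle=\beta_k\|\Pi_kDx_k\|^2+\langle D\Pi_kDx_k,g_k\rangle.$$
This has absolute value at most $C\rho|\beta_k|+CB\sqrt{\rho/n}\,|\gamma_k|$, where the $\gamma_k$ are independent standard normals. In the second term,
$$\|D^{1/2}\Pi_kD\|_F\le\|D^{3/2}\|_F+\|D\|^{3/2}\|P_k\|_F\le Cn^{-1/4}(1+B^{3/2}h),$$
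while $|\beta_k|\,\|D^{1/2}\Pi_kDx_k\|=\tilde O(\sqrt\rho\,n^{-1/4})$. By (G), $\|D^{1/2}q_{k+1}\|^2\le Cn^{-1/2}\le C\mu\rho$. Thus
$$|\theta_{k+1}-\theta_k|\le C\rho(\beta_k^2+\beta_{k+1}^2)+CB^2\gamma_k^2/n.$$
There are at most $h^2n$ tame steps, so w.h.p. the last terms sum to at most $CB^2h^2\le h/50$. ∎

Now enter Algorithm 2 at the first $t$ satisfying (6). Write $\ell=m_t$ and $\theta=\mu\langle\xi,\ell\rangle\in[1-4h,1-3h]$. Call a vector $x$ *close* if
$$\|x-\xi\|^2\le hK/4,\qquad\|x-\xi\|_3^3\le\sqrt h\,K,\qquad|\mu\langle x,Dx\rangle-\theta|\le h/10.$$
If $x$ is close, $\psi(0)=0$ and $|\psi'(s)|\le3s^2$, then
$$|\mu\langle\ell,\psi(x)\rangle-\theta\psi(1)|\le CB\sqrt h.\tag{11}$$
This holds because $\mu\ell_i\le B/K$ and $|\psi(x_i)-\psi(\xi_i)|\le6(\xi_i|x_i-\xi_i|+|x_i-\xi_i|^3)$.

The next lemma is the central step.

**Lemma 5.** *Let $k^*$ be the first time at which some probe has overlap at least $\kappa$, with $k^*=\infty$ if there is none. W.h.p. $k^*\le M$ and $x_{k^*}$ is close.*

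*Proof.* **Step 1: the iteration up to time $k^*$.** By (6), $\|x_0-\xi\|\le\Lambda/\mu$. Since $\mu^{-3}=O(K\rho h^{-3/2})$, relations (4) and (9) show that $x_0$ is close.

For $1\le k\le\min\{k^*,M\}$, the probes $q_k$ and $\Pi_{k-1}e_i$ have overlap below $\kappa$. Therefore
$$|\beta_k|\le\kappa,\qquad\|x_k\|_\infty\le2\kappa/\mu\le\alpha h^{-1/2}.\tag{12}$$
Let $E_k=\sum_{j\le k}\beta_j^2$. We show by induction that, for these $k$, the vector $x_k$ is close and $E_k\le C\delta h/\rho$.

Assume this for all $j<k$, so that those steps are tame. Square (8), sum over $j<k$, and set $N_0=1$:
$$\sum_{j<k}(N_{j-1}^2-\theta_j^2)\beta_j^2=\sum_{j<k}\nu_j^2+2\sum_{j<k}\theta_j\beta_j\nu_j+\beta_1^2-N_{k-1}^2\beta_k^2.\tag{13}$$
The coefficients on the left lie in $[5h,9h]$. The ratios $\nu_j/\sigma_j$ are independent standard normals. So w.h.p. the first sum on the right is at most $CM/K$, and it is at least $cM/K$ when $k=M$. By (M) and (12), the other terms are $\tilde O(1+\sqrt{M/K})$. This is $o(M/K)$, since $M/K\sim\delta h^2/\rho$. The bound on $E_k$ follows.

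Next, $\|x_k-\xi\|^2\le3K\rho(\Lambda^2+E_k)$. By (9) and (10), $|\theta_k-\theta|\le o(h)+C\rho E_k+h/50$. We now fix $\delta$ so small that $E_k\le h/\rho$ and these two bounds are at most $hK/4$ and $h/10$. Finally, $\|x_k-\xi\|_\infty\le2h^{-1/2}$ gives the bound on $\|x_k-\xi\|_3^3$. This completes the induction.

It remains to exclude $k^*=\infty$, which we assume from now on. Sums run over $1\le k<M$, and $\bar h=1-h$. By (13), the quantity $E=\sum\beta_k^2$ satisfies
$$cM/(hK)\le E\le h/\rho.$$
We will use Young's inequality in this form: if $d_1=0$ and $d_{k+1}=\bar hd_k+r_k$, then $\|d\|_{\ell_2}\le\|r\|_{\ell_2}/h$.

**Step 2: the size of $u_k$.** We have $s_k=\sum_{j<k}\bar h^{k-1-j}(\beta_jx_j+g_j)$. Its noise part is isotropic normal with variance at most $1/h$. By (12) and (G),
$$\|s_k\|_\infty=\tilde O(h^{-1/2}),\qquad\|Ds_k\|\le2h^{-1/2}.$$
Let $v_k=D(x_k\circ s_k)$. Then
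$$v_{k+1}-\bar hv_k=\beta_kDx_k^2+D(x_k\circ g_k)+D\big((x_{k+1}-x_k)\circ s_{k+1}\big).$$
The first two terms have norm at most $C\sqrt\rho$, by (12) and (G). The third has norm $\tilde O(n^{-1/2}h^{-1})=o(\sqrt\rho)$. Hence $\|v_k\|\le C\sqrt\rho/h$.

Write $u_k=\sum_{j<k}\beta_jv_j+R_k$, where $R_k=\sum_{j<k}D(g_j\circ s_j)$. The first part has norm at most $C\sqrt{ME\rho}/h\le C\sqrt{M/h}$. For the second,
$$\|R_k\|^2=\sum_{j<k}\|D(g_j\circ s_j)\|^2+2\sum_{j<k}\langle R_j\circ Ds_j,g_j\rangle.$$
The first sum is at most $9M/h$, by (G). As long as $\|R_j\|^2\le10M/h$ for $j<k$, (M) bounds the second by $\tilde O(n^{-1/2}M/h)$. By induction, $\|R_k\|^2\le10M/h$ throughout. Thus
$$\|u_k\|\le C\sqrt{\delta hn}\qquad(k\le M).\tag{14}$$

**Step 3: the main term.** Let $\phi_k=\mu\langle Dx_k^2,s_k\rangle$. Telescoping $\mu\langle x_k,u_k\rangle$ gives
$$\mu\langle x_M,u_M\rangle=S_1+S_2-S_3-S_4,$$
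where
$$S_1=\sum\beta_k\phi_k,\qquad S_2=\sum\mu\langle v_k,g_k\rangle,$$
$$S_3=\sum\beta_{k+1}\langle q_{k+1},u_k\rangle,\qquad S_4=\sum\beta_{k+1}\langle q_{k+1},D(z_k\circ s_k)\rangle.$$

Define $b_1=0$ and $b_{k+1}=\bar hb_k+\beta_k$. Then $|b_k|\le A$, $\|b\|_{\ell_2}\le\sqrt E/h$, and $b_{k+1}$ is $\mathcal F_{k-1}$-measurable. Multiply (8) by $b_{k+1}$ and sum:
$$\sum(N_{k-1}-\bar h\theta_k)\beta_kb_k=\sum\theta_k\beta_k^2+\sum\nu_kb_{k+1}-N_{M-1}\beta_Mb_M.$$
By (M), the last two terms are $\tilde O(h/\sqrt\rho)=o(E)$, so the right side is at least $0.9E$. The coefficients on the left are within $h/5$ of the constant $1-\bar h\theta\in(0,5h]$, and $\sum|\beta_kb_k|\le E/h$. Hence
$$\sum\beta_kb_k\ge\frac{0.7E}{5h}.$$

The difference $d_k=\phi_k-b_k$ satisfies $d_1=0$ and
$$d_{k+1}-\bar hd_k=\beta_k\big(\mu\langle\ell,x_k^3\rangle-1\big)+\mu\langle Dx_k^2,g_k\rangle+\mu\langle D(x_{k+1}^2-x_k^2),s_{k+1}\rangle.$$
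We bound the three terms in absolute value.

- The first is at most $CB\sqrt h\,|\beta_k|$, by (11).
- The second is conditionally normal with standard deviation at most $\sigma_k\|x_k\|_\infty\le C\alpha/\sqrt{hK}$. W.h.p. its squares sum to at most $C\alpha^2E$.
- The third is at most $\|D(x_k+x_{k+1})\|\,|\beta_{k+1}|\,\|s_{k+1}\|_\infty=\tilde O(\sqrt{\rho/h})\,|\beta_{k+1}|$.

For small $c_0$, the total $\ell_2$ norm is at most $\sqrt E/20$. Young's inequality gives $|\sum\beta_kd_k|\le E/(20h)$. Therefore
$$S_1\ge0.09E/h\ge c\delta/\rho.\tag{15}$$

**Step 4: the error terms.** Since $\mu\|v_k\|\le C/(h\sqrt K)$, (M) gives $S_2=\tilde O(\rho^{-1/2})$.

For $S_3$, let $w_k=D\Pi_ku_k$. This vector is $\mathcal F_{k-1}$-measurable, and $\|w_k\|\le CB\sqrt h$ by (14). Each of $\Pi_kw_k$ and $\Pi_kDw_k$ is zero or a probe. Since $k^*=\infty$, (7) gives
$$|\langle x_k,w_k\rangle|\le\kappa\|w_k\|/\mu\le CB,\qquad\mu|\langle Dx_k,w_k\rangle|\le\kappa\|Dw_k\|\le CB^2/K.$$
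By (3) and (8),
$$S_3=\sum\frac{\beta_k\beta_{k+1}}{N_k}\langle x_k,w_k\rangle+\sum\frac{(\theta_k\beta_k+\nu_k)\langle w_k,g_k\rangle}{N_k^2}.$$
The first sum has absolute value at most $CBh/\rho$.

In the second sum, replacing $N_k$ by $\bar N_k$ costs $\tilde O(n^{-1/2})\sum|\beta_{k+1}|=\tilde O(\rho^{-1/2})$. After this replacement, the $k$th term has conditional mean $\mu\langle Dx_k,w_k\rangle/\bar N_k^2$ and conditional variance at most $C(\beta_k^2+1/K)\|w_k\|^2$. The absolute values of the means sum to at most $CB^2h^2/\rho$, and the variances sum to $\tilde O(1/\rho)$. By (M),
$$|S_3|\le CBh/\rho+\tilde O(\rho^{-1/2}).$$

For $S_4$, let $H_k=D\Pi_kD\,\mathrm{diag}(s_k)$, so that $S_4=\sum\beta_{k+1}z_k^\top H_kz_k/N_k$. The matrix $H_k$ is $\mathcal F_{k-1}$-measurable and has norm $\tilde O(h^{-1/2}/n)$. By (G),
$$z_k^\top H_kz_k-\operatorname{tr}H_k=\tilde O\big(h^{-1/2}(\rho\beta_k^2+n^{-1/2})\big).$$
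This sequence has $\ell_2$ norm $\tilde O(\sqrt h)$.

Further, $\operatorname{tr}H_k=\langle p_k,s_k\rangle$, where $(p_k)_i=\ell_i^2(\Pi_k)_{ii}$ and $\|p_k\|\le B/\sqrt n$. Hence
$$\operatorname{tr}H_{k+1}-\bar h\operatorname{tr}H_k=\langle p_k,z_k\rangle-\langle\ell^2\circ q_{k+1}^2,s_{k+1}\rangle=\tilde O\big(\sqrt\rho\,|\beta_k|+n^{-1/2}\big).$$
This sequence also has $\ell_2$ norm $\tilde O(\sqrt h)$. By Young's inequality, the traces have $\ell_2$ norm $\tilde O(h^{-1/2})$. Cauchy–Schwarz now gives $S_4=\tilde O(\sqrt{E/h})=\tilde O(\rho^{-1/2})$.

**Step 5: conclusion.** For small $c_0$, the errors total at most half of the lower bound (15). By (14) and (7), the probe $\Pi_Mu_M$ then has overlap at least
$$\frac{c\delta/\rho}{C\sqrt{\delta hn}}\ \ge\ c\sqrt\delta\,\frac{\mu}{\sqrt h}\ \ge\ \frac{c\sqrt\delta}{\alpha}\,\kappa.$$
This exceeds $\kappa$ when $c_0$ is small, contradicting $k^*=\infty$. ∎

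**Lemma 6.** *Run Algorithm 3 at time $k^*$ on a probe with overlap at least $\kappa$. W.h.p. it declares an accurate candidate.*

*Proof.* Let $\eta=x_{k^*}$, which is close, and renumber the queries. The probe has overlap at most $\mu\sqrt K\le n\kappa$. The random vector $w$ has overlap $\tilde O(K^{-1/2})=o(h)$ w.h.p. So some sign and some $j$ give $\beta_1\in[\kappa/2,3\kappa]$, and we follow that branch. On it, $\dim V_k\le T+M+h^{-1}\log n\le h^2n$.

*The first $J$ steps.* Let $k\le J+1$. As long as $0<\beta_i\le3\kappa$ for $i\le k$, we have
$$\mu\|x_k-\eta\|\le CA\sqrt h.\tag{16}$$
For $k\le J$, step $k$ is then tame, and (9) gives $\theta_k/N_k\in[1-5h,1-2h]$. Since $\nu_k=o(h^2)$, induction on (8) yields $(1-6h)\beta_k\le\beta_{k+1}\le\beta_k$. Thus $c\kappa\le\beta_k\le3\kappa$ for all $k\le J+1$.

*The new weights.* Let $b$ be $J^{-1/2}\sum_{k\le J}\beta_k$, rounded to a multiple of $1/n$. By (16) and (7),
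$$y=b\eta+\bar g+r,\qquad cA\sqrt h\le b\le CA\sqrt h,\qquad\|r\|=O(h^{-1/2}).$$
Here $\bar g=J^{-1/2}\sum_{k\le J}g_k$ is standard normal and independent of $(\eta,\ell)$.

Since $\|\ell^2\|\le B/\sqrt n$ and $\|y-\bar g\|=O(\sqrt K)$, (G) gives $\langle\ell^2,\sin y\rangle=\tilde O(\sqrt\rho)=o(h)$. Hence $1-\sqrt h\le\|\tilde\ell\|\le1+h$, and $\ell'\le\frac32\ell$ entrywise.

The vector $\mu\,\ell\circ\eta^2$ has norm at most $(B/K)\|\eta\|_3^2=\tilde O(K^{-1/3})=o(h^{5/3})$. Apply (G) with a union bound over the possible values of $b$, and use $\mathbb E\sin(s+\zeta)=e^{-1/2}\sin s$. This gives
$$\mu\langle\ell\circ\eta^2,\sin y\rangle=e^{-1/2}\mu\langle\ell,\eta^2\circ\sin(b\eta)\rangle+o(h).$$
By (11) with $\psi(s)=s^2\sin(bs)/b$, the right side is at least
$$e^{-1/2}(\theta\sin b-CBb\sqrt h)-o(h)\ge b/2.$$
With $D'=\mathrm{diag}(\ell')$, it follows that
$$\frac32\ \ge\ \mu\langle\eta,D'\eta\rangle\ \ge\ \frac{1-5h+cAh}{1+h}\ \ge\ 1+4h.$$
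The last inequality fixes the constant $A$.

*The remaining steps.* With the new weights, (9) and (16) give $1+3h\le\theta_{J+1}\le1.6$. We claim that, for $k>J$ and as long as $\beta_k<\Lambda$, step $k$ is tame and
$$1+2h\le\theta_k\le2,\qquad(1+h)\beta_k\le\beta_{k+1}\le3\beta_k.$$
The second pair of inequalities follows from the first, by (8). It implies $\sum_{i\le k+1}\beta_i^2=\tilde O(1/h)$. By (4), we then have $\rho\sum_{i\le k+1}\beta_i^2=o(h)$ and $\|x_{k+1}-\eta\|^2=o(hK)$. Together with (10), this closes the induction.

As $1/h\le K^{1/5}$, there is a first $k\le h^{-1}\log n$ with $\beta_k\ge\Lambda$. At that time,
$$z_k=\beta_k\xi+\beta_k(x_k-\xi)+g_k,\qquad\|x_k-\xi\|\le\sqrt{hK}.$$
By (S) and (T), $\mathrm{top}(z_k)$ is accurate. ∎

*Proof of Theorem 1.* By Lemmas 3, 5 and 6, some candidate is accurate w.h.p. The total number of queries and candidates is
$$O\big(T^2+T\cdot M\cdot n\cdot\log n\cdot h^{-1}\log n\big)=O(n^2\log^2n).$$
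The candidates are independent of $Z_2$. So w.h.p. all of them satisfy $v^\top X_2v=h\mu\langle\xi,v\rangle^2+O(\sqrt{\log n})$. Since $h\mu K\gg\sqrt K$, we obtain $|\langle\xi,\hat v\rangle|\ge\sqrt K/17$.

*(Weak recovery.)* We have $X_3\hat v=b\xi+Z_3\hat v$, where $b^2\ge ch^2/\rho=\Omega(\rho^{-\varepsilon/2})$. Given $\hat v$, the entries of $Z_3\hat v$ are centered normal with variance at most $2$. Call $i$ bad if $|(Z_3\hat v)_i|\ge|b|/2$. Pair the missed indices with the false ones. Every pair contains a bad index, so $|\hat C\triangle C^*|$ is at most twice the number of bad indices. The expected number of bad indices is at most $2ne^{-b^2/16}=o(K)$.

*(Exact recovery.)* If $\rho\le(\log n)^{-3/\varepsilon}$, then $b^2=\Omega(\log^{3/2}n)$, so w.h.p. there is no bad index.

*(Time complexity.)* Each query, probe and candidate costs $O(n^2)$ operations. In step 2 of Algorithm 1, restricting $X_1$ costs $O(Tn^2)$, and the eigenvector can be replaced by the result of $O(\log n)$ power iterations from a random start. This suffices because, in Lemma 3, the top eigenvalue exceeds the others in absolute value by a diverging factor. The total is $O(n^4\log^2n)$. ∎

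**Remark.** The exponential update rule and the final vote come from [5, 9]. The moment method of those papers treats a fixed number of iterations, whereas here their number can grow polynomially with $n$. Controlling many iterations by bounds that are uniform in the coefficient vector $a$ follows Li and Wei [13]. The new ingredients are the autocorrelation statistic $u_k$ and the use of $U_t$ and the probes to turn large error terms into progress.

## Appendix A. Proof of Theorem 2

We use the dual certificate of Sohn and Wein [18], written as a random variable as in [7], and then count graphs by their kernels.

For a multigraph $\gamma$, let $|\gamma|$ be its number of edges. Let $V(\gamma)$ consist of its non-isolated vertices together with vertex $1$. Let $H_\gamma$ be the corresponding product of monic Hermite polynomials, so that $\mathbb EH_\gamma(Z)^2=\gamma!$.

Let $\mathcal A$ be the finite family of all subgraphs of monomials of $F$. Then $F$ is a linear combination of the $H_\gamma$ with $\gamma\in\mathcal A$. Let $\mathcal B$ consist of those $\gamma\in\mathcal A$ that are connected on $V(\gamma)$, including the empty graph. Define
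$$\mathcal U=\sum_{\gamma\in\mathcal B}\frac{\mu^{|\gamma|}}{\gamma!}H_\gamma(Z)\prod_{i\in V(\gamma)}\frac{\rho(1-\xi_i)}{1-\rho}.$$
For $\gamma'\in\mathcal A$, expand
$$H_{\gamma'}(W)=\sum_{\gamma\le\gamma'}\binom{\gamma'}{\gamma}(\mu\xi\xi^\top)^{\gamma'-\gamma}H_\gamma(Z).$$
Since $\xi_i(1-\xi_i)=0$, the only $\gamma$ contributing to $\mathbb E[\mathcal UH_{\gamma'}(W)]$ is the component of vertex $1$ in $\gamma'$. It contributes $\mu^{|\gamma'|}\rho^{|V(\gamma')|}=\mathbb E[\xi_1H_{\gamma'}(W)]$. Hence $\mathbb E[\mathcal UF]=\mathbb E[\xi_1F]$. With $p=\rho^2/(1-\rho)$,
$$\mathbb E(F-\xi_1)^2=\rho-\mathbb E\,\mathcal U^2+\mathbb E(F-\mathcal U)^2\ \ge\ \rho-\sum_{\gamma\in\mathcal B}\mu^{2|\gamma|}p^{|V(\gamma)|}.\tag{17}$$

Put $\delta_d=C_d(n/K^2)^{2/3}$ and $\lambda'=np\mu^2=\lambda/(1-\rho)$. The hypothesis gives $e\lambda'\le1-\delta_d$. Let $\chi\in(0,1)$ solve $\chi=\lambda'e^\chi$. Since $e\lambda'=\chi e^{1-\chi}\ge1-(1-\chi)^2$, we have $(1-\chi)^2\ge\delta_d$. By Cayley's formula, the trees that can be attached at a given vertex have total weight at most
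$$\sum_{j\ge0}\frac{(j+1)^{j-1}}{j!}\lambda'^{\,j}=e^\chi.$$

From $\gamma\in\mathcal B$, repeatedly delete leaves other than vertex $1$ to obtain its *core*. Then suppress the vertices of degree two other than vertex $1$ to obtain its *kernel*. Both operations preserve $r=\#\text{edges}-\#\text{vertices}+1$, and neither increases treewidth. The non-root vertices of the kernel have degree at least three, so the kernel has at most $2r+1$ vertices and at most $3r$ edges.

There are at most $L^r$ isomorphism types of such rooted kernels, with $L=L(d)$. Indeed, the underlying simple graph is a subgraph of a $d$-tree on $O_d(r)$ vertices. There are $e^{O_d(r)}$ unlabeled $d$-trees of that size, each with $O_d(r)$ edges. The root, the loops and the multiplicities can be chosen in $e^{O_d(r)}$ ways.

Fix an isomorphism type of core with $j$ non-root vertices, and hence $j+r$ edges. Summing over labels and attached trees, its contribution to the sum in (17) is at most
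$$pe^\chi\,(npe^\chi)^j\,\mu^{2(j+r)}=pe^\chi\chi^j\mu^{2r}.$$
Summing over the subdivisions of a kernel replaces $\chi^j$ by at most $(1-\chi)^{-3r}$. Since $\mu^2\le n/K^2$, the whole sum is at most
$$ep\sum_{r\ge0}\big(L\mu^2\delta_d^{-3/2}\big)^r\le2ep,$$
provided that $C_d^{3/2}\ge2L$. The hypothesis forces $\rho\le1/2$, so $2ep\le11\rho^2$. ∎
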